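# A SHORT PROOF OF THE OPTIMALITY CONDITION FOR VECTOR VARIATIONAL INEQUALITIES BASED ON IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Lang and Yang recently gave a necessary optimality condition for approximate solutions of a vector variational inequality on a closed, possibly nonconvex, subset of a Banach space. The approximation is described by an improvement set $E$ with respect to a solid convex cone $K$. We prove this condition from Ekeland's principle and the Hahn–Banach theorem, without the oriented distance function or subdifferential calculus. The multiplier is normalized and belongs to the dual cone $K^+$. It can be taken in $E^+$, as originally stated, when $E$ is convex or contained in $K$. An example shows that this is false for general $E$. We also derive the subdifferential estimate behind the original proof from one elementary inequality, and obtain both existence theorems of those authors, for convex feasible sets and convex $E$, from a single argument.

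**Keywords.** Approximate solutions; Ekeland's variational principle; Improvement set; Optimality conditions; Vector variational inequalities.

## 1. Introduction

Vector variational inequalities were introduced by Giannessi [1] and serve as first-order models of vector optimization problems. Their solvability has been studied through the KKM-Fan theorem, for instance by Chen and Yang [2], and through fixed point theorems, for instance by Fang and Huang [3].

Several notions of approximate solution have also been proposed. Yang and Zheng [4] defined $\varepsilon$-solutions and obtained necessary conditions in terms of the Clarke normal cone. Gao, Yue and Tang [5] extended this work to co-radiant sets. Tang, Lang and Yang [6] then formulated the problem with the improvement sets of [7, 8].

The principal result of [6], and the one with the longest proof, is the nonconvex optimality condition [6, Theorem 4.6]. Its proof scalarizes the problem by the oriented distance function $\Delta_{-E}$ of Hiriart-Urruty [9], using a characterization whose proof is referred to [10]. It then applies Ekeland's principle and Clarke's calculus rules. Since $\Delta_{-E}$ need not be convex, a substantial argument is needed to show that the multiplier is nonzero. This is [6, Proposition 4.1], which is proved in three cases, one of them quoted from [10].

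In this paper we scalarize with the cone $K$ instead of the set $E$. The scalarizing function is then sublinear, and every linear functional below it is automatically nonzero. The set $E$ enters only through one lower bound. This removes the characterization, the proposition and the calculus rules from the proof, and leaves the constant in the conclusion unchanged.

The statement in [6] needs one correction. It places the multiplier in $E^+\setminus\{0\}$, whereas its proof yields $K^+\setminus\{0\}$, and the former can fail (Example 4.1). We prove the version with $K^+$ for every improvement set, and the version with $E^+$ whenever $E$ is convex or contained in $K$.

The tools are classical. The sublinear function is Gerstewitz's functional [11]. Multiplier rules for approximate solutions have been derived by nonlinear scalarization before: Durea, Dutta and Tammer [12] used the oriented distance, and Gutiérrez, Jiménez and Novo [13] used Gerstewitz's functional with free disposal sets. Our contribution is the short route to the result of [6], together with the correction and the treatment of convex $E$.

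Section 2 collects notation and standard facts. Section 3 treats existence. Section 4 proves the optimality condition and, independently, [6, Proposition 4.1]. Section 5 concludes. The linear scalarization results of [6, Section 4.1] are not discussed.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, and $\mathcal L(X,Y)$ is the space of bounded linear operators with the operator norm. Closed unit balls are written $\mathbb B_Y$, $\mathbb B_{X^*}$, and so on, and $\mathbb B(x;\lambda)$ is the closed ball of center $x$ and radius $\lambda$. For $D\subset Y$, put
$$D^+=\{y^*\in Y^*:\langle y^*,y\rangle\ge0\ \text{ for all } y\in D\}.$$

Let $A\subset X$ be nonempty and closed, and let $a\in A$. The Clarke tangent cone $T(A,a)$ has the following two properties [14, Section 2.4], which are all we use.

- It is a convex cone.
- For each $v\in T(A,a)$ there are $t_n\downarrow0$ and $v_n\to v$ with $a+t_nv_n\in A$.

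The Clarke normal cone is
$$N(A,a)=\{x^*\in X^*:\langle x^*,v\rangle\le0\ \text{ for all } v\in T(A,a)\}.$$

Let $K\subset Y$ be a convex cone with $0\in K$ and $\operatorname{int}K\neq\emptyset$. We fix any $k\in Y$ such that
$$k+\mathbb B_Y\subset K .$$
Every sufficiently large multiple of an interior point of $K$ has this property.

**Definition 2.1.** [7, 8] A nonempty set $E\subset Y$ is *free disposal* with respect to $K$ if $E+K=E$. It is an *improvement set* if also $0\notin E$.

From now on $E$ is an improvement set. Then $K\ne Y$. Since $E+\operatorname{int}K$ is an open subset of $E$, we have
$$E+\operatorname{int}K\subset\operatorname{int}E. \tag{2.1}$$

**Definition 2.2.** [6] Let $F:A\to\mathcal L(X,Y)$. A point $\bar x\in A$ solves (EWVVI) if
$$F(\bar x)(x-\bar x)\notin-\operatorname{int}E\quad\text{for all }x\in A.$$
It solves (EVVI) if the same holds with $E$ in place of $\operatorname{int}E$.

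Every solution of (EVVI) solves (EWVVI), so necessary conditions need only be proved for the latter.

**Lemma 2.1.** (Ekeland's principle [15]; see [16, Lemma 3.13]) *Let $M\subset X$ be closed and $f:M\to\mathbb R$ be continuous. Suppose that $\bar x\in M$ and $\varepsilon\ge0$ satisfy $f\ge f(\bar x)-\varepsilon$ on $M$. Let $\lambda>0$ and $\delta=\varepsilon/\lambda$. Then there is $\hat x\in M\cap\mathbb B(\bar x;\lambda)$ such that $f(\hat x)+\delta\|\hat x-\bar x\|\le f(\bar x)$ and*
$$f(\hat x)\le f(x)+\delta\|x-\hat x\|\quad\text{for all }x\in M. \tag{2.2}$$

When $\varepsilon=0$, we always take $\hat x=\bar x$.

The next lemma is well known [11]. We include its proof for completeness.

**Lemma 2.2.** *Let $C\ne Y$ be a convex cone containing $K$, and put*
$$\varphi_C(y)=\inf\{t\in\mathbb R: tk-y\in C\}.$$

(i) *$\varphi_C$ is finite, sublinear and $1$-Lipschitz.*

(ii) *If $\varphi_C(y)<0$, then $-y\in\operatorname{int}C$.*

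(iii) *Every linear functional $y^*\le\varphi_C$ belongs to $C^+$ and satisfies $\|y^*\|\le1=\langle y^*,k\rangle$.*

*Proof.* We have $\|y\|k\pm y\in C$, so $\varphi_C(y)\le\|y\|$. Also $-k\notin C$, since otherwise $\mathbb B_Y\subset C$. If $tk-y\in C$, then $(t+\|y\|)k\in C$, so $t\ge-\|y\|$. Thus $\varphi_C$ is finite. It is sublinear because $C$ is a convex cone, and (i) follows.

If $tk-y\in C$ with $t<0$, then $-y\in C+|t|k\subset\operatorname{int}C$. This is (ii). Assertion (iii) follows from $\varphi_C\le\|\cdot\|$, $\varphi_C\le0$ on $-C$, and $\varphi_C(\pm k)\le\pm1$. □

## 3. Existence Theorems

The KKM argument used in [2] and in [6, Theorem 3.1] also proves [6, Theorem 3.2]. The partition of unity constructed for the latter is therefore unnecessary. We recall the tool.

**Lemma 3.1.** (KKM-Fan theorem [17]) *Let $G(y)$, $y\in A$, be closed subsets of $X$, one of which is compact. If $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iG(y_i)$ for all $y_1,\dots,y_n\in A$, then $\bigcap_{y\in A}G(y)\ne\emptyset$.*

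**Theorem 3.1.** *Let $A$ be nonempty, closed and convex, and let $E$ be convex.*

(i) *If $F$ is continuous and $\{x\in A:F(x)(q-x)\notin-\operatorname{int}E\}$ is compact for some $q\in A$, then* (EWVVI) *has a solution.*

(ii) *If $A$ is compact and $\{x\in A:F(x)(y-x)\in-E\}$ is open in $A$ for every $y\in A$, then* (EVVI) *has a solution.*

*Proof.* Let $D=\operatorname{int}E$ in (i) and $D=E$ in (ii), and put
$$G(y)=\{x\in A:F(x)(y-x)\notin-D\}.$$
In both cases these sets are closed and one of them is compact. If a convex combination $x=\sum_i\alpha_iy_i$ belonged to no $G(y_i)$, the convexity of $D$ would give
$$0=\sum_i\alpha_iF(x)(y_i-x)\in-D,$$
which is false. By Lemma 3.1 the sets $G(y)$ have a common point, and this point is a solution. □

## 4. Optimality Conditions for (EWVVI) and (EVVI)

In this section $A$ is closed but need not be convex, and $F$ is arbitrary. We write
$$\varepsilon=\inf_{e\in E}\|e\|.$$

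### 4.1. Optimality conditions via sublinear scalarization

We begin with the usual Hahn–Banach sandwich argument, in the form that we need.

**Lemma 4.1.** *Let $C$ be as in Lemma 2.2. Suppose that $L\in\mathcal L(X,Y)$, $\hat x\in A$ and $\delta\ge0$ satisfy*
$$\varphi_C(Lv)+\delta\|v\|\ge0\quad\text{for all }v\in T(A,\hat x). \tag{4.1}$$
*Then there is $y^*\in C^+$ with $\|y^*\|\le1=\langle y^*,k\rangle$ and $0\in L^*y^*+\delta\mathbb B_{X^*}+N(A,\hat x)$.*

*Proof.* On $Y\times X$ define
$$p(y,u)=\inf_{v\in T(A,\hat x)}\big\{\varphi_C(y+Lv)+\delta\|u+v\|\big\}.$$
By (4.1), $p(y,u)\ge-\|y\|-\delta\|u\|$. Since $T(A,\hat x)$ is a convex cone, $p$ is sublinear. The Hahn–Banach theorem gives a linear functional $(y^*,u^*)\le p$.

Taking $v=0$ shows that $y^*\le\varphi_C$ and $\|u^*\|\le\delta$, so Lemma 2.2(iii) applies to $y^*$. For $v\in T(A,\hat x)$ we have $p(-Lv,-v)\le0$. Hence $-(L^*y^*+u^*)\in N(A,\hat x)$. □

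The following is the main theorem.

**Theorem 4.1.** *Let $\bar x$ solve* (EWVVI) *or* (EVVI). *For every $\lambda>0$ there are $\hat x\in A\cap\mathbb B(\bar x;\lambda)$ and $y^*\in K^+$ such that $\|y^*\|\le1=\langle y^*,k\rangle$ and*
$$0\in F(\bar x)^*y^*+\frac{\varepsilon}{\lambda}\mathbb B_{X^*}+N(A,\hat x). \tag{4.2}$$
*In particular, $y^*\neq0$. If $E\subset K$, then $y^*\in E^+$.*

*Proof.* Put $L=F(\bar x)$, $\varphi=\varphi_K$, $\delta=\varepsilon/\lambda$ and $f(x)=\varphi(L(x-\bar x))$. For $x\in A$ and $e\in E$,
$$0\le\varphi\big(L(x-\bar x)+e\big)\le f(x)+\|e\|. \tag{4.3}$$
Indeed, if the first inequality failed, Lemma 2.2(ii) and (2.1) would give $L(\bar x-x)\in e+\operatorname{int}K\subset\operatorname{int}E$, although $\bar x$ is a solution.

Thus $f\ge-\varepsilon=f(\bar x)-\varepsilon$ on $A$. Let $\hat x$ be given by Lemma 2.1 with $M=A$. For $v\in T(A,\hat x)$, choose $x_n=\hat x+t_nv_n\in A$ with $t_n\downarrow0$ and $v_n\to v$. By (2.2) and sublinearity,
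$$0\le f(x_n)-f(\hat x)+\delta\|x_n-\hat x\|\le t_n\big(\varphi(Lv_n)+\delta\|v_n\|\big). \tag{4.4}$$
Dividing by $t_n$ and passing to the limit gives (4.1), and Lemma 4.1 gives $y^*$. Finally, $E\subset K$ implies $K^+\subset E^+$. □

**Remark 4.1.** In [6, Theorem 4.6] the multiplier is only required to be nonzero. If $\varepsilon>0$ and $E^+\ne\{0\}$, that statement holds trivially: take $\hat x=\bar x$ and any sufficiently small $y^*\in E^+\setminus\{0\}$. The condition is informative when $y^*$ is bounded away from zero, and Theorem 4.1 gives $\|y^*\|\ge1/\|k\|$ independently of $\lambda$.

The last step of the proof in [6] applies [6, Proposition 4.1] to $-E$, and this gives a multiplier in $K^+\setminus\{0\}$. The following example shows that $K^+$ cannot in general be replaced by $E^+$.

**Example 4.1.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and
$$E=\operatorname{int}K\cup\big((-1,1)+\operatorname{int}K\big).$$
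This is an improvement set with $\varepsilon=0$ and $E^+=\{(a,b):0\le a\le b\}$. Let $A=[-1,1]$ and $F(x)u=(0,u)$. The segment $\{0\}\times[-1,1]$ does not meet $-E$, so $\bar x=0$ solves both problems.

For $\lambda<1$ and $|\hat x|\le\lambda$ we have $N(A,\hat x)=\{0\}$. So (4.2) with $y^*=(a,b)$ means that $b=0$. No nonzero element of $E^+$ satisfies this, whereas $(1,0)\in K^+$ does.

It can even happen that $E^+=\{0\}$, as for $E=\mathbb R^2\setminus(-\mathbb R^2_+)$.

For convex $E$ the multiplier can be placed in $E^+$ without losing its normalization. We repeat the proof above with the cone generated by $E$.

**Theorem 4.2.** *If $E$ is convex, then Theorem 4.1 holds with $y^*\in E^+$.*

*Proof.* Let $U=\operatorname{int}E$, $P=\bigcup_{s>0}sU$ and $C=\operatorname{cl}P$. The set $P$ is open and convex and does not contain $0$. Hence $C$ is a convex cone with $\operatorname{int}C=P$ and $C\ne Y$. By (2.1), $E\subset\operatorname{cl}U\subset C$. Also $K\subset C$, because $h=\lim_n(e+nh)/n$ for $h\in K$ and $e\in E$. So $C^+\subset E^+\cap K^+$, and it suffices to find $\hat x\in A\cap\mathbb B(\bar x;\lambda)$ satisfying (4.1) for this $C$.

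Define $L$, $\delta$ and $f$ as before, now with $\varphi=\varphi_C$. The set
$$M=\{x\in A: L(\bar x-x)\notin sU\ \text{ for all }s\ge1\}$$
is closed and contains $\bar x$. Moreover,
$$x\in A,\quad 0<s<1,\quad L(\bar x-x)\in sU\quad\Longrightarrow\quad x\in M. \tag{4.5}$$
Otherwise $L(\bar x-x)$ would lie in both $sU$ and $s'U$ with $s<1\le s'$. By convexity it would lie in $U$, although $\bar x$ is a solution.

Since $e+rU\subset(1+r)U$ for $e\in E$ and $r>0$, Lemma 2.2(ii) shows that (4.3) holds for $x\in M$. Let $\hat x$ be given by Lemma 2.1 on $M$. Either $\hat x=\bar x$, or $f(\hat x)<0$ and hence $L(\bar x-\hat x)\in P$. As $\hat x\in M$, in both cases
$$L(\bar x-\hat x)\in sU\quad\text{for some }s\in[0,1).$$

Let $v\in T(A,\hat x)$, with $x_n=\hat x+t_nv_n\in A$ as before. In proving (4.1) we may assume that $\varphi(Lv)<0$, so that $-Lv\in rU$ for some $r>0$. For large $n$ we then have $-Lv_n\in rU$, and therefore
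$$L(\bar x-x_n)\in(s+t_nr)U,\qquad 0<s+t_nr<1 .$$
By (4.5), $x_n\in M$. Hence (4.4) holds for large $n$, and (4.1) follows. □

### 4.2. The Clarke subdifferential of the oriented distance function

The proofs above do not need [6, Proposition 4.1]. As that result is of independent interest, we prove it here without distinguishing cases.

For $\emptyset\ne S\subsetneq Y$, let $\Delta_S=d_S-d_{Y\setminus S}$, where $d_S$ is the distance to $S$. This function is $1$-Lipschitz [9]. Its Clarke subdifferential $\partial\Delta_S(y)$ consists of the $\xi\in Y^*$ such that
$$\langle\xi,h\rangle\le\limsup_{y'\to y,\ t\downarrow0}\frac{\Delta_S(y'+th)-\Delta_S(y')}{t}\quad\text{for all }h\in Y; \tag{4.6}$$
see [14]. Monotonicity properties of oriented distances for free disposal sets are studied in [10, 18]. We use the following quantitative form.

**Proposition 4.1.** *Let $\emptyset\ne S\subsetneq Y$ be free disposal with respect to $K$. If $r\ge0$ and $h+r\mathbb B_Y\subset K$, then*
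$$\Delta_S(y+h)\le\Delta_S(y)-r\quad\text{for all }y\in Y. \tag{4.7}$$
*Consequently, for every $y\in Y$, each $\xi\in\partial\Delta_S(y)$ satisfies $\xi\in-K^+$, $\|\xi\|\le1$ and $\langle\xi,k\rangle\le-1$. In particular, $0\notin\partial\Delta_S(y)$.*

*Proof.* Put $S'=Y\setminus S$, $a=d_S(y)$ and $b=d_{S'}(y+h)$. Free disposal gives $S+h+r\mathbb B_Y\subset S$ and $S'-h+r\mathbb B_Y\subset S'$. Since $d_{D+r\mathbb B_Y}=\max\{d_D-r,0\}$ for every nonempty set $D$,
$$d_S(y+h)\le\max\{a-r,0\},\qquad d_{S'}(y)\le\max\{b-r,0\}.$$
Therefore
$$\Delta_S(y)-\Delta_S(y+h)\ge\min\{a,r\}+\min\{b,r\}\ge\min\{a+b,r\}.$$
For $z\in S$ and $w\in S'$ we have $w-z\notin K$, so
$$r\le\|w-z-h\|\le\|y-z\|+\|w-(y+h)\|.$$
Taking infima gives $a+b\ge r$, which proves (4.7).

Now apply (4.7) to $th$ and $tr$ for $t>0$. By (4.6), $\langle\xi,h\rangle\le-r$. The choice $r=0$, $h\in K$ gives $\xi\in-K^+$, and the choice $r=1$, $h=k$ gives $\langle\xi,k\rangle\le-1$. The bound $\|\xi\|\le1$ follows from the Lipschitz property. □

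## 5. Conclusion

For a closed feasible set and a solid convex cone $K$, the nonconvex optimality condition of [6] follows from the lower bound (4.3), Ekeland's principle and the Hahn–Banach theorem. The multiplier is normalized and lies in $K^+$. It can be chosen in $E^+$ when $E$ is convex or contained in $K$, but not for every improvement set. The subdifferential estimate of [6] is a consequence of the single inequality (4.7), and its two existence theorems follow from one application of the KKM-Fan theorem.
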